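# THE RESOLUTION LIMIT OF EMPIRICAL LIKELIHOOD FOR RANDOM SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical likelihood for the Aumann expectation of a random convex set when all support function restrictions are imposed at once, up to a Hausdorff tolerance $\delta$. The sets are i.i.d. in a fixed dimension $d\ge2$, and only a bound on a moment of order $\xi>2$ is assumed (for each $d\ge5$, one value of $\xi$ costs a logarithm and is set aside). In the worst case over such laws, the threshold for the likelihood to exist is $r_n=\max\{n^{-1+1/\xi},n^{-(d+2)/(2d-2)}\}$. For $r_n\ll\delta\ll n^{-1/2}$, the log likelihood ratio has worst-case order $(n\delta^2)^{-(d-1)/3}$. A penalized version with bounded weights can be calibrated by the bootstrap throughout this range. This gives uniformly valid, possibly conservative, confidence regions with no sieve and no eigenvalue condition. Combining tolerances gives one region that determines all normalized contrasts of the support function with standard deviation at most $\sigma$ to order $n^{-1/2}\sigma^{3/(d+2)}+r_n$, simultaneously for $0\le\sigma\le1$. No uniformly valid confidence region has a better worst-case rate.

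## 1. Introduction

Empirical likelihood, introduced by Owen (1988), evaluates a hypothesis by the cost of reweighting the sample until the hypothesis holds. One of its attractions is that the data determine the shape of the confidence region, which is narrow where the observations vary little. It is natural to ask how much of this survives when each observation is a set and the parameter is its Aumann expectation. Such parameters describe identified sets in econometrics (Beresteanu and Molinari, 2008; Kaido and Santos, 2014), and Molchanov (2005) gives the general theory.

Adusumilli and Otsu (2017), hereafter AO, brought empirical likelihood to this problem.[^1] A hypothesis on the Aumann expectation is a continuum of restrictions on the support function. Their marked likelihood imposes one restriction at a time. Their sieve likelihood imposes $k$ of them, under a condition on the smallest eigenvalue of the covariance matrix which, as we show, forces $k=o(n^{1/23})$ for planar sets. They also observe that the sieve detects some departures smaller than $n^{-1/2}$. This raises two questions. How accurately can a likelihood impose all the restrictions together? And how far below $n^{-1/2}$ can inference on a mean set go?

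The aim of this paper is to answer both, in the worst case over all i.i.d. random convex sets in $\mathbb R^d$ with a bounded moment of order $\xi>2$. Apart from the exceptional value of $\xi$ described in Section 2, the rates are exact, with no logarithmic gaps.

We first ask the weighted Minkowski average of the sample to lie within Hausdorff distance $\delta$ of the true mean. Theorem 1 identifies the threshold $r_n$ at which this becomes possible, and the order of the likelihood ratio above it. The threshold is polynomially smaller than the sampling error $n^{-1/2}$. Theorem 2 shows that a bootstrap calibrates a penalized form of the statistic whenever $r_n\ll\delta\le n^{-1/2}$. Theorem 3 shows that the likelihood regions attain the optimal rate along contrasts of every variance, and that $r_n$ is a limit for every uniformly valid method.

Empirical likelihood with many restrictions has been studied by Hjort, McKeague and van Keilegom (2009), Chen, Peng and Qin (2009), and recently in [23]. These works impose finitely many restrictions exactly, under conditions on the covariance matrix or the standardized moments. The idea of relaxing restrictions in the supremum norm is taken from Shi (2016); see also Chang, Tang and Wu (2018). Their tolerances are at or above the level of the sampling error, whereas ours lie far below it.

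The exponent $(d+2)/(2d-2)$ comes from the approximation of zonoids by sums of segments. The lower bound there is due to Bourgain, Lindenstrauss and Milman (1989), and matching upper bounds to Matoušek (1996) and Siegel (2023). Our multiscale decomposition follows the last two papers, with a polytope approximation in place of their combinatorial nets. In those results the summands are segments chosen by the approximator. Here they are arbitrary convex sets chosen by random sampling. Related results on reweighting random nodes in kernel quadrature are given by Bach (2017) and Hayakawa, Oberhauser and Lyons (2022).

Section 2 presents the main results and an example. Section 3 adds nuisance parameters and treats best linear prediction with interval outcomes. The proofs are collected in the Appendix.

[^1]: References to results of AO follow the numbering of their working paper.

## 2. Prototype

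For a non-empty compact convex set $A\subset\mathbb R^d$, let $s(A,p)=\sup_{x\in A}\langle p,x\rangle$ and $\|A\|_H=\sup_{x\in A}\|x\|$. The Hausdorff distance is $d_H(A,B)=\|s(A,\cdot)-s(B,\cdot)\|_\infty$, the supremum being over $\mathbb S^{d-1}$. The Aumann expectation $\mathbb E[X]$ of a random compact convex set is characterized by $s(\mathbb E[X],p)=E[s(X,p)]$.

**Assumption M.** *The sets $X_1,\dots,X_n$ are i.i.d. with law in the class $\mathcal P$ of all laws satisfying $E[\|X\|_H^\xi]\le1$. Here $d\ge2$ and $2<\xi<\infty$ are fixed, and $(d-4)\xi\ne2(d-1)$.*

Any other fixed moment bound changes only the constants. If $(d-4)\xi=2(d-1)$, the lower bounds below still hold, and the upper bounds hold with $r_n\log n$ in place of $r_n$. Positive constants $c,C$ depend only on $d$ and $\xi$ unless stated otherwise, and the symbols $O_p$ and $o_p$ are uniform over $\mathcal P$. Define

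$$r_n=\max\{n^{-1+1/\xi},\,n^{-(d+2)/(2d-2)}\},\qquad k(\delta)=(n\delta^2)^{-(d-1)/3}.$$

A *contrast* is a finitely supported signed measure $\mu$ on $\mathbb S^{d-1}$ of total variation at most one, and we write $s(A,\mu)=\int s(A,p)\,d\mu(p)$. Half-widths and normalized second differences of the support function are examples. For $0\le\sigma\le1$, put

$$d_{P,\sigma}(A,B)=\sup\{|s(A,\mu)-s(B,\mu)|:\mathrm{Var}_P(s(X,\mu))\le\sigma^2\}.$$

Thus $d_{P,1}=d_H$, while small values of $\sigma$ isolate the features of $X$ that vary little. We measure the size of a confidence region $\mathcal C$ by $R_{P,\sigma}(\mathcal C)=\sup_{\Theta\in\mathcal C}d_{P,\sigma}(\Theta,\mathbb E[X])$.

### 2.1. Inference via full empirical likelihood

For positive weights summing to one, let $\ell(w)=-2\sum_i\log(nw_i)$, and let $\bar X(w)=\oplus_iw_iX_i$ be the weighted Minkowski average. The full empirical likelihood statistic for $H_0:\mathbb E[X]=\Theta_0$ is

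$$L_n(\delta)=\inf\{\ell(w):d_H(\bar X(w),\Theta_0)\le\delta\},$$

with $L_n(\delta)=\infty$ if no such weights exist.

**Theorem 1.** *Suppose Assumption M holds, $\Theta_0=\mathbb E[X]$ and $0<\delta_n\le n^{-1/2}$.*

**(i):** *If $\delta_n/r_n\to\infty$, then for every $t\ge1$,*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\{L_n(\delta_n)>t\,k(\delta_n)\}\le Ct^{-3/(2d+1)}.$$

**(ii):** *If $\delta_n/r_n\to0$, then $\sup_{P\in\mathcal P}P\{L_n(\delta_n)=\infty\}\to1$.*

**(iii):** *If $k(\delta_n)\to\infty$ and $k(\delta_n)\le n$, then $\sup_{P\in\mathcal P}P\{L_n(\delta_n)\ge c\,k(\delta_n)\}\to1$.*

In the worst case, therefore, the continuum of restrictions at tolerance $\delta$ costs as much as $k(\delta)$ ordinary restrictions. The first term in $r_n$ reflects large sets that the sample has missed. The second is geometric, and can dominate only if $d\ge5$.

**Remark 1.** Let $d\ge5$ and $\|X\|_H\le1$. Inequalities (7) and (8) below, with $k=n$ and $\xi$ large, give
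$$E\Big[\inf_wd_H(\bar X(w),\mathbb E[X])\Big]\le Cn^{-(d+2)/(2d-2)}.$$
So Matoušek's rate for segments holds for Minkowski mixtures of arbitrary convex sets, and a reweighted i.i.d. sample attains it.

**Remark 2.** Let $\phi_k$ be the smallest eigenvalue of the covariance matrix of $s(X,p_1),\dots,s(X,p_k)$. For large $k$, Lemma 1 and the change of measure in Lemma 2 place each of these variables within $Ck^{-3/(2d-2)}$, in $L^2(P)$, of one space of dimension at most $k/2$. The coefficient vectors that annihilate the approximants form a space of dimension at least $k/2$. On it the covariance form has trace at most $Ck^{1-3/(d-1)}$. Hence $\phi_k\le Ck^{-3/(d-1)}$ for every law and every sieve, and the rate condition of AO (Theorem 2) requires $k^{5+18/(d-1)}=o(n)$.

### 2.2. Inference via bootstrap calibration

For inference it is convenient to penalize the distance and to bound the weights. For a continuous function $z$ on $\mathbb S^{d-1}$, let

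$$\Psi_n(z;\delta)=\min_w\Big\{\frac{\ell(w)}{k(\delta)}+\frac1\delta\Big\|z+\sum_i(w_i-n^{-1})s(X_i,\cdot)\Big\|_\infty\Big\},$$

where the weights sum to one and satisfy $1/2\le nw_i\le3/2$. This is a convex program. With $\bar s=n^{-1}\sum_is(X_i,\cdot)$, our statistic is

$$T_n(\Theta;\delta)=\Psi_n(\bar s-s(\Theta,\cdot);\delta)=\min_w\Big\{\frac{\ell(w)}{k(\delta)}+\frac{d_H(\bar X(w),\Theta)}\delta\Big\}.$$

**Algorithm.** Fix $\alpha\in(0,1)$ and an arbitrarily small $\eta>0$.

(1) Draw independent random signs $e_1,\dots,e_n$.

(2) Compute $T_n^*=\Psi_n\big(n^{-1}\sum_ie_i\{s(X_i,\cdot)-\bar s\};\delta_n\big)$.

(3) Let $\hat c_n$ be the $(1-\alpha)$-quantile of $T_n^*$ given the data.

(4) Report $\hat{\mathcal C}_n=\{\Theta:T_n(\Theta;\delta_n)\le\hat c_n+\eta\}$, and reject $H_0$ if $\Theta_0\notin\hat{\mathcal C}_n$.

**Theorem 2.** *Suppose Assumption M holds, $\delta_n\le n^{-1/2}$ and $\delta_n/r_n\to\infty$.*

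**(i):** *The Lévy distance between the conditional law of $T_n^*$ and the law of $T_n(\mathbb E[X];\delta_n)$ is $o_p(1)$.*

**(ii):** $\liminf_n\inf_{P\in\mathcal P}P\{\mathbb E[X]\in\hat{\mathcal C}_n\}\ge1-\alpha$.

**(iii):** *With $\sigma_n=(\sqrt n\,\delta_n)^{(d+2)/3}$, we have $R_{P,\sigma_n}(\hat{\mathcal C}_n)=O_p(\delta_n)$. In particular, the test is consistent against sequences with $d_{P,\sigma_n}(\Theta_0,\mathbb E[X])/\delta_n\to\infty$.*

The choice $\delta_n=n^{-1/2}$ gives root-$n$ consistency in the Hausdorff metric. Smaller tolerances detect smaller departures along contrasts of low variance, which need not be specified in advance. The constant $\eta$ has the same role as in Andrews and Shi (2013). Coverage may exceed $1-\alpha$, and we do not claim exact size.

### 2.3. Optimality

One region can serve all values of $\sigma$. Let $\mathcal D_n$ consist of the numbers $2^{-j}n^{-1/2}$, $j\ge0$, that are at least $r_n$. Define

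$$\mathcal C_n(t)=\Big\{\Theta:\max_{\delta\in\mathcal D_n}T_n(\Theta;\delta)\le t\Big\},\qquad b_n(\sigma)=n^{-1/2}\sigma^{3/(d+2)}+r_n.$$

**Theorem 3.** *Suppose Assumption M holds.*

**(i):** *For every $t>0$, $\liminf_n\inf_{P\in\mathcal P}P\{\mathbb E[X]\in\mathcal C_n(t)\}\ge1-C/t$, and*
$$\sup_{0\le\sigma\le1}\frac{R_{P,\sigma}(\mathcal C_n(t))}{b_n(\sigma)}=O_p(1).$$

**(ii):** *Let $\mathcal C_n$ be any confidence regions with $\liminf_n\inf_{P\in\mathcal P}P\{\mathbb E[X]\in\mathcal C_n\}\ge1-\alpha$. For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, for every sequence $\sigma_n\in[0,1]$,*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P}P\{R_{P,\sigma_n}(\mathcal C_n)\ge c_\epsilon b_n(\sigma_n)\}\ge1-\alpha-\epsilon.$$

This quantifies, for confidence regions, the faster than root-$n$ behavior noticed by AO. No logarithmic price is paid for treating all $\sigma$ together. We have not evaluated the constant in Part (i), so for implementation one would use the bootstrap region, which is rate optimal at its own $\sigma_n$. Part (ii) concerns confidence regions. It makes no claim about the best test of a single null hypothesis.

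### 2.4. Example: Mean of random segments

Let $X=[-U,U]$ with $U$ uniform on $\mathbb S^{d-1}$, so that $\mathbb E[X]$ is a ball. By Bourgain, Lindenstrauss and Milman (1989), every sum of $n$ segments is at distance at least $cn^{-(d+2)/(2d-2)}$ from this ball. Below that tolerance $L_n=\infty$ for every sample, so the geometric threshold is attained by a single fixed law.

The contrast with masses $\pm1/2$ at $\pm p$ has variance zero in this example. A Hausdorff ball of radius $\varepsilon$ around the sample mean contains translates of that mean, and so has $R_{P,0}\ge\varepsilon$. For the Wald region of Beresteanu and Molinari (2008), $\varepsilon$ is of order $n^{-1/2}$. In comparison, $R_{P,0}(\mathcal C_n(t))=O_p(r_n)$.

## 3. Generalization: Nuisance parameters

Suppose we also observe $z_i\in\mathbb R^q$ and wish to test $H_0:\mathbb E[X]=\Theta_0(\nu)$, where $\nu=E[z]$. Adjoin $q$ points to $\mathbb S^{d-1}$, and let the support function of the pair $(X,z)$ take the value $z_j$ at the $j$-th of them. The definitions of Section 2 then apply to pairs. Since $\hat c_n$ does not depend on the hypothesis, we can profile out $\nu$ and reject when

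$$\inf_\nu T_n\big((\Theta_0(\nu),\nu);\delta_n\big)>\hat c_n+\eta.$$

**Proposition 1.** *Suppose Assumption M holds for the pairs $(X_i,z_i)$, with $\|X\|_H+\|z\|$ in place of $\|X\|_H$ and $q$ fixed. Let $\delta_n$ be as in Theorem 2.*

**(i):** *For any map $\Theta_0(\cdot)$, the test has asymptotic level at most $\alpha$, uniformly over the null.*

**(ii):** *If $\delta_n=n^{-1/2}$ and $\Theta_0(\cdot)$ is Lipschitz, the test is consistent against sequences with $\sqrt n\,d_H(\mathbb E[X],\Theta_0(E[z]))\to\infty$.*

### 3.1. Example: Best linear predictor

Let $x_i\in\mathbb R^d$ be regressors with $\Sigma=E[x_ix_i']$ nonsingular, and let $[y_{Li},y_{Ui}]$ be an interval outcome. The set of best linear predictors equals a given compact convex set $\Theta_0$ exactly when $\mathbb E[X]=\Sigma\Theta_0$, where $X_i=x_i[y_{Li},y_{Ui}]$. The right side is Lipschitz in $\Sigma$. Hence Proposition 1 applies with $z_i=\mathrm{vec}(x_ix_i')$ under its moment condition. No differentiability is needed, so discrete regressors with unknown $\Sigma$ are covered, a case that AO (Remark 3) leave aside.

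## Appendix A. Mathematical Appendix

Put $m=d-1$, $\beta=3/(2m)$ and $\kappa=(1/2+\beta)^{-1}=2m/(m+3)$. Then $\kappa<2$, $\beta\kappa=3/(d+2)$, and $\kappa>1$ exactly when $d\ge5$. With each $k\in[1,n]$ we associate

$$\delta=n^{-1/2}k^{-\beta},\qquad\tau=n\delta/k,\qquad\text{so that}\quad k=k(\delta),\quad nk^{-2/\kappa}=k\tau^2.\tag{1}$$

Every $\delta\in[r_n,n^{-1/2}]$ arises in this way. Define $\omega_\tau(t)=\min\{t^2/\tau,|t|\}$ and the convex symmetric class

$$\mathcal F=\{s(\cdot,\mu)-a:\ \mu\text{ a contrast},\ |a|\le15\}.$$

Write $\mathbb S_nh=\sum_i\{h(X_i)-Eh\}$ and $\mathbb S_n^eh=\sum_ie_i\{h(X_i)-Eh\}$. The symbol $\mathbb S$ stands for either process.

### A.1. Preliminary lemmas

**Lemma 1.** *Let $Q$ be a law on sets with $\|A\|_H\le1$. For each $l\ge0$ there is a vector $\Delta_l$ of at most $C2^{lm}$ functions, each of $L^2(Q)$ norm at most $C2^{-3l/2}$, with the following property. For every $L$ and every contrast $\mu$,*
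$$s(\cdot,\mu)=\sum_{l=0}^Lc_l'\Delta_l+R,\qquad\|c_l\|_1\le C,\qquad\|R\|_{L^2(Q)}\le C2^{-3L/2}.$$

*Proof.* The function $g(p)=E_Q[s(A,p)]+2\|p\|$ is sublinear, and $K=\{g\le1\}$ lies between the balls of radii $1/3$ and $1$. By Bronshtein and Ivanov (1975), a convex body in the unit ball contains a polytope with at most $Ch^{-m/2}$ vertices at Hausdorff distance at most $h$, for any $h\le1$. Taking $h=4^{-l}/6$ gives a polytope $\Pi_l\subset K\subset(1+4^{-l})\Pi_l$.

Let $V_l$ be the set of directions of its non-zero vertices. Every unit vector can then be written as $p=\sum_{u\in V_l}b_uu$, with $b_u\ge0$ and $\sum b_ug(u)\le(1+4^{-l})g(p)$. Put
$$D_{l,p}(A)=\sum_ub_us(A,u)-s(A,p).$$
By sublinearity, $D_{l,p}\ge0$ and $\sum b_u\ge1$. Moreover,
$$E_Q[D_{l,p}]+2\Big(\sum b_u-1\Big)\le3\cdot4^{-l},\qquad\sum b_u\|u-p\|^2=2\Big(\sum b_u-1\Big).$$
Since $s(A,\cdot)$ is 1-Lipschitz, the Cauchy-Schwarz inequality gives $D_{l,p}\le C2^{-l}$. Hence $E_Q[D_{l,p}^2]\le C2^{-3l}$.

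Set $\Delta_0=(s(\cdot,u))_{u\in V_0}$ and $\Delta_l=(D_{l-1,u})_{u\in V_l}$ for $l\ge1$. Expand $s(\cdot,p)$ over $V_L$, with remainder $-D_{L,p}$. Then expand each $s(\cdot,u)$, $u\in V_L$, over $V_{L-1}$, and continue. The coefficients have $\ell_1$ norm at most $\prod_l(1+\frac324^{-l})\le e^2$. Integration in $\mu$ finishes the proof. ∎

**Lemma 2.** **(i):** *For any law $Q$, with $M^2=1+E_Q[\|A\|_H^2]$, the class $\mathcal F$ has a $t$-net in $L^2(Q)$ of log-cardinality at most $C(M/t)^\kappa$, for all $t>0$.*

**(ii):** *If $\|A_i\|_H\le1$ for $i\le N$, then $G=\{(f(A_i)/16)_{i\le N}:f\in\mathcal F\}\subset[-1,1]^N$ has a $t$-net in the supremum norm of log-cardinality at most $Ct^{-\kappa}\log^2(eNt^\kappa)$, for $N^{-1/\kappa}\le t\le1$.*

*Proof.* (i) The intercept contributes only a logarithm, so we ignore it. Reweighting $Q$ by $\|A\|_H^2$ and replacing $A$ by $A/\|A\|_H$ reduces the claim to the setting of Lemma 1.

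We sum over scales as in Carl (1997). By Maurey's sampling argument, the absolute convex hull of $N$ vectors of norm at most $\sigma$ in a Hilbert space is covered by $\binom{2N+j}{j}$ balls of radius $\sigma/\sqrt j$. For $0<j<1$, one such ball suffices. Fix $J\ge0$. Apply this to $\Delta_l$ with $j=2^{Jm+4(J-l)}$ for $l\le J$, and with $j=2^{Jm-2(l-J)}$ for $l>J$. At level $l$, the radius and log-cardinality are at most
$$C2^{-J(m+3)/2}2^{-|l-J|/2}\qquad\text{and}\qquad C2^{Jm}2^{-|l-J|}(1+|l-J|).$$
Summing over $l\le L$, with $L$ large, gives radius $C2^{-J(m+3)/2}$ and log-cardinality $C2^{Jm}$, as required.

(ii) A set of coordinates is *$t$-shattered* if there are levels $y_i$ such that, for each subset, some member of the class is at least $y_i+t$ on the subset and at most $y_i$ on the remaining coordinates. We use the following consequence of Rudelson and Vershynin (2006, inequality (1.4)). There are absolute constants $c,C$ such that, if a subset of $[-1,1]^N$ has no $c$-shattered set of more than $v$ coordinates, $1\le v\le N$, then it has a $1/2$-net in the supremum norm of log-cardinality at most $Cv\log^2(eN/v)$.

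If $G$ $t$-shatters $v$ coordinates, the Varshamov-Gilbert bound gives $e^{v/8}$ members that are $t/2$-separated in $L^2$ of the uniform law on those coordinates. So $v\le Ct^{-\kappa}$ by (i). After rescaling, the part of $G$ in any cube of radius $t$ is therefore covered by $\exp\{Ct^{-\kappa}\log^2(eNt^\kappa)\}$ cubes of radius $t/2$. Iterate from $t=1$ and sum the exponents. ∎

The next lemma uses offset processes in the manner of Liang, Rakhlin and Sridharan (2015). Its first part, where the offset is linear, is the source of $r_n$.

**Lemma 3.** *Let $0<\lambda\le1$, and let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. With $\epsilon_0=\min\{1/2,1-2/\xi\}$ and $(k,\delta,\tau)$ as in (1),*

**(i):** $E\sup_{f\in\mathcal F}\{|\mathbb S\varphi(f)|-\lambda nE|\varphi(f)|\}\le C_\lambda nr_n$;

**(ii):** $E\big[\sup_{f\in\mathcal F}\{|\mathbb Sf|-\lambda nE\omega_\tau(f)\}-C_\lambda n\delta\big]_+\le C_\lambda n(r_n+\delta k^{-\epsilon_0})$.

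*Proof.* Write $h_i=\varphi(f(X_i))$. We first prove
$$E\sup_f\sum_i(e_ih_i-\lambda|h_i|)\le C_\lambda nr_n.\tag{2}$$

Condition on the sample. Group the observations by $\|X_i\|_H\le1$ for $j=0$, and by $2^{j-1}<\|X_i\|_H\le2^j$ for $j\ge1$. Consider a group $j$ with $N\ge1$ members. Divided by $16\cdot2^j$, its vectors $(h_i)$ form a set of vectors $g\in[-1,1]^N$ obeying the bound in Lemma 2 (ii).

Let $t_l=2^{-l}$ for $0\le l\le L=\lfloor\kappa^{-1}\log_2N\rfloor$. Obtain $g^l$ from the nearest point of a $t_l$-net by setting to zero the coordinates of modulus at most $2t_l$, with $g^0=0$. Then $\|g-g^l\|_\infty\le3t_l$. The increment $v^l=g^l-g^{l-1}$ is bounded by $9t_l$ and is supported on $\{i:|g_i|>t_l\}$. Consequently
$$\sum_l\|v^l\|^2/t_l\le162\|g\|_1.$$
For a finite set $V$ and $u>0$, exponential moments give $E\max_{v\in V}\{e'v-u\|v\|^2/2\}\le u^{-1}\log|V|$. Apply this at level $l$ with $u=\lambda/(81t_l)$ to obtain
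$$E\sup_g\{e'g-\lambda\|g\|_1\}\le3t_LN+\frac C\lambda\sum_{l=1}^Lt_l^{1-\kappa}\log^2(eNt_l^\kappa).$$
The right side is at most $C_\lambda N^{1-1/\kappa}$ if $d\ge5$, and at most $C_\lambda\log^3(eN)$ if $d\le4$. It is thus at most $C_\lambda N^\theta$, where $\theta=1-1/\kappa$ in the first case and $\theta=1/(2\xi)$ in the second. By Assumption M, $\theta\ne1/\xi$.

The expected size of group $j$ is at most $\nu_j=n2^{-(j-1)\xi}$. Summing over groups bounds the left side of (2) by
$$C_\lambda\sum_j2^j\min\{\nu_j,\nu_j^\theta\}\le C_\lambda\max\{n^\theta,n^{1/\xi}\}=C_\lambda nr_n.$$
This proves (2). (When $\theta=1/\xi$, this sum acquires a factor $\log n$.) The suprema are non-negative, so (2) also holds with $|\sum e_ih_i|$ in place of $\sum e_ih_i$.

Next let $\varphi\ge0$, and let $h_i'$ come from an independent sample. Since $h_i-2h_i'=\frac32(h_i-h_i')-\frac12(h_i+h_i')$, symmetrization and (2) give
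$$E\sup_f\Big\{\sum_ih_i-2nE\varphi(f)\Big\}\le E\sup_f\sum_i(3e_ih_i-h_i)\le Cnr_n.\tag{3}$$

In both (i) and (ii) the offset is non-random. The usual symmetrization therefore lets us replace $|\mathbb S\varphi(f)|$ by $2|\sum e_ih_i|$ in (i), and $|\mathbb Sf|$ by $2|\sum e_if(X_i)|$ in (ii). By (3), applied to $|\varphi|$ or to $\omega_\tau/2$, we may then replace the offset by half its sample analog, at a cost of $Cnr_n$. Part (i) now follows from (2).

For (ii), write $t=t^\flat+t^\sharp$, where $t^\flat$ is $t$ clipped to $[-\tau,\tau]$. Then $\omega_\tau(t)=(t^\flat)^2/\tau+|t^\sharp|$, and (2) controls the terms in $t^\sharp$. It remains to bound
$$W=\sup_v\{|e'v|-u\|v\|^2\},\qquad v=(f(X_i)^\flat)_{i\le n},\quad u=\lambda/(4\tau).$$
Condition on the sample and let $M^2=1+n^{-1}\sum\|X_i\|_H^2$. By Lemma 2 (i) and (1), the vectors $v$ have a Euclidean $\sqrt k\tau$-net of log-cardinality $H\le CM^2k$. With $\pi v$ the nearest net point,
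$$W\le\max_v\{|e'\pi v|-u\|\pi v\|^2/2\}+uk\tau^2+\sup_v|e'(v-\pi v)|.$$
If $W_1$ denotes the first term, then $E[e^{uW_1}]\le2e^H$, so $E[W_1-(H+1)/u]_+\le1/u$. The last term has mean at most $CMk\tau$ by Dudley's entropy integral, since $\kappa<2$. Its variance is at most $4k\tau^2$ by the Efron-Stein inequality. Hence, conditionally,
$$E[W-C_\lambda M^2k\tau]_+\le C_\lambda\sqrt k\tau.$$
Finally, the von Bahr-Esseen inequality gives $E[M^2-2]_+\le Cn^{-\epsilon_0}\le Ck^{-\epsilon_0}$. Since $k\tau=n\delta$, Part (ii) follows. ∎

**Lemma 4.** *For every $N$ there are segments $A_j=[-u_j,u_j]$, with $\|u_j\|=1$, such that*
$$\Big\|\sum_{j=1}^Ny_js(A_j,\cdot)\Big\|_\infty\ge c_0N^{-\beta}\|y\|\quad\text{for all }y\in\mathbb R^N,\tag{4}$$
*where $0<c_0\le1$ depends only on $d$. Consequently, every vector of norm at most $c_0N^{-\beta}$ equals $(s(A_j,\mu))_{j\le N}$ for some contrast $\mu$.*

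*Proof.* We use a Hadamard power argument familiar from neural network kernels (e.g., Nguyen, Mondelli and Montúfar, 2021). Choose the $u_j$ so that $\theta_{ij}=\min\|u_i\pm u_j\|\ge h=cN^{-1/m}$ for $i\ne j$, and let $t_{ij}=\langle u_i,u_j\rangle$. For a standard normal vector $Z$,
$$E|\langle u_i,Z\rangle\langle u_j,Z\rangle|=\frac2\pi\Big(\sqrt{1-t_{ij}^2}+t_{ij}\arcsin t_{ij}\Big)=\sum_{r\ge0}a_rt_{ij}^{2r}.$$
The second derivative of this function is $(2/\pi)(1-t^2)^{-1/2}$, so $a_r\ge c(1+r)^{-5/2}$.

Each matrix $(t_{ij}^{2r})$ is positive semi-definite, and $t_{ij}^{2r}\le e^{-r\theta_{ij}^2}$. At most $Cq^m$ indices $j$ satisfy $\theta_{ij}<(q+1)h$. For $r\ge Ch^{-2}$ the off-diagonal row sums are therefore at most $1/2$, and the smallest eigenvalue is at least $1/2$. Summing over these $r$ gives
$$E\Big(\sum_jy_j|\langle u_j,Z\rangle|\Big)^2\ge ch^3\|y\|^2.$$
The left side is at most $d$ times the square of the supremum in (4), which proves (4). The vectors $(s(A_j,\mu))_j$ form a compact convex set whose support function is the left side of (4). This gives the last claim. ∎

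### A.2. The dual problem

Put $x_i=nw_i-1$ and $\chi(x)=2\{x-\log(1+x)\}$, so that $\ell(w)=\sum\chi(x_i)$. Define the convex, $1/2$-Lipschitz function
$$\rho(t)=\max_{|x|\le1/2}\{-xt-\tau\chi(x)\}.$$
Since $2x^2/3\le\chi(x)\le2x^2$ for $|x|\le1/2$,
$$\omega_\tau/8\le\rho\le\omega_\tau/2,\qquad(\rho')^2\le C\omega_\tau/\tau.\tag{5}$$
The minimax theorem, with a multiplier $a$ for the constraint $\sum x_i=0$, gives
$$n\delta\,\Psi_n(z;\delta)=\sup_{\mu,a}\Big\{n\int z\,d\mu-\sum_i\rho(s(X_i,\mu)-a)\Big\}.\tag{6}$$

Let $\mathcal E_n=\{n^{-1}\sum\|X_i\|_H^2\le4\}$. Its probability tends to one uniformly, because $\xi>2$. On $\mathcal E_n$, the sum in (6) is at most $n\omega_\tau(2)/2$ at $a=0$. Also, at least three quarters of the $|s(X_i,\mu)|$ are at most 4. For $|a|>15$ the sum is thus at least $3n\omega_\tau(11)/32\ge n\omega_\tau(2)/2$. So on $\mathcal E_n$ the supremum may be taken over $f=s(\cdot,\mu)-a\in\mathcal F$.

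Define the non-negative variable
$$U(\delta)=\frac1{n\delta}\sup_{f\in\mathcal F}\Big\{|\mathbb S_nf|+|\mathbb S_n^ef|+|\mathbb S_n\rho(f)|+|\mathbb S_n\omega_\tau(f)|-\frac n{16}E\omega_\tau(f)\Big\}.$$
Lemma 3 and (5) give
$$E[U(\delta)-C]_+\le C(r_n/\delta+k^{-\epsilon_0}).\tag{7}$$
In particular, $E[U(\delta)]\le C$ for $r_n\le\delta\le n^{-1/2}$. By (5) and (6),
$$\mathbb Sf-\sum_i\rho(f(X_i))\le n\delta U(\delta)-\frac n{16}E\omega_\tau(f),\qquad T_n(\mathbb E[X];\delta)\le U(\delta)\ \text{ on }\mathcal E_n.\tag{8}$$

We also claim that, for every $\Theta$ and every $\sigma\le k^{-1/\kappa}=(\sqrt n\delta)^{(d+2)/3}$,
$$d_{P,\sigma}(\Theta,\mathbb E[X])\le\delta\{T_n(\Theta;\delta)+U(\delta)+1\}.\tag{9}$$
Indeed, let $w$ attain $T_n(\Theta;\delta)$, and let $f=s(\cdot,\mu)-E[s(X,\mu)]$ have variance at most $\sigma^2$. Using $|x_it|\le\tau\chi(x_i)+\omega_\tau(t)/2$, we get
$$n|s(\Theta,\mu)-s(\mathbb E[X],\mu)|\le n\,d_H(\bar X(w),\Theta)+\tau\ell(w)+|\mathbb S_nf|+\frac12\sum_i\omega_\tau(f(X_i)).$$
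The right side is at most $n\delta\{T_n(\Theta;\delta)+U(\delta)\}+nE\omega_\tau(f)$. By (1), $nE\omega_\tau(f)\le n\sigma^2/\tau\le n\delta$, which proves (9).

### A.3. Proof of Theorem 1

*Proof of (i).* Let $\lambda=t^{3/(2d+1)}$ and $\delta'=\delta_n/\lambda$, so that $\lambda k(\delta')=tk(\delta_n)$. If $T_n(\mathbb E[X];\delta')\le\lambda$, the minimizing weights show that $L_n(\delta_n)\le tk(\delta_n)$. For large $n$ we have $\delta'\ge r_n$. By (7), (8) and Markov's inequality, the complementary event has probability at most $C/\lambda+o(1)$.

*Proof of (ii).* Suppose first that $r_n=n^{-1+1/\xi}$. Let $X$ be the centered ball of radius $q^{-1/\xi}$ with probability $q$, and $\{0\}$ otherwise. Choose $q=o(1/n)$ with $q^{1-1/\xi}>\delta_n$. With probability tending to one, every observation is $\{0\}$, while $\mathbb E[X]$ is a ball of radius greater than $\delta_n$.

Otherwise, let $X$ be uniform on the $N=2n$ segments of Lemma 4. For any weights, let $W_j$ be the total weight placed on $A_j$. At least $n$ of the $W_j$ vanish, so (4) gives $d_H(\bar X(w),\mathbb E[X])\ge cn^{-1/2-\beta}=cr_n$.

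*Proof of (iii).* Let $X$ be uniform on $N=\lfloor\epsilon k(\delta_n)\rfloor$ segments, where $\epsilon$ is a small constant. Let $n_j$ be the count of $A_j$, and put $\nu=n/N\ge1/\epsilon$. By the Berry-Esseen theorem, $P\{n_j\le\nu-\sqrt\nu/2\}\ge1/4$ for small $\epsilon$ and large $n$. These events are negatively correlated, so at least $N/5$ of them occur with probability tending to one.

For feasible weights, (4) gives $\sum_j(nW_j-\nu)^2\le C\epsilon^{2\beta}N\nu$. Hence at most $N/10$ indices have $nW_j<\nu-\sqrt\nu/4$, if $\epsilon$ is small. At least $N/10$ indices then satisfy $\sqrt{nW_j}-\sqrt{n_j}\ge1/8$. By Jensen's inequality and the Hellinger bound on relative entropy,
$$\ell(w)\ge2\sum_jn_j\log\frac{n_j}{nW_j}\ge2\sum_j\big(\sqrt{n_j}-\sqrt{nW_j}\big)^2\ge cN.\qquad∎$$

### A.4. Proof of Theorem 2

*Proof of (i).* Write $\delta=\delta_n$ and $T_n=T_n(\mathbb E[X];\delta)$, and note that $k=o(n)$. The bootstrap process is $\mathbb S_n^ef-\bar e\,\mathbb S_nf$, where $\bar e=n^{-1}\sum e_i$. By (7) with $k=1$, $\sup_f|\mathbb S_nf|=O_p(\sqrt n)$. So the second term is uniformly $O_p(1)=o_p(n\delta)$. By (6), up to $o_p(1)$, both $T_n$ and $T_n^*$ have the form
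$$\frac1{n\delta}\sup_{f\in\mathcal F}\Big\{\mathbb Sf-\sum_i\rho(f(X_i))\Big\},$$
with $\mathbb S=\mathbb S_n$ and $\mathbb S=\mathbb S_n^e$ respectively. Both are $O_p(1)$ by (8). Fix $K,\Lambda\ge1$ and $0<\epsilon<1$. We simplify this expression in three steps and then compare the two processes.

*Step 1: localization.* Let $\mathcal F_K=\{f\in\mathcal F:E\omega_\tau(f)\le K\delta\}$. By (7) and (8), with probability at least $1-C/K$ the objective is negative outside $\mathcal F_K$, whereas it vanishes at $f=0$. So we may restrict to $\mathcal F_K$. For every $\lambda\in(0,1]$, Lemma 3 (i) gives
$$E\sup_{\mathcal F_K}|\mathbb S_n\rho(f)|\le\lambda Kn\delta+C_\lambda nr_n.$$
Since $r_n=o(\delta)$, the left side is $o(n\delta)$. We may thus replace $\sum\rho(f(X_i))$ by $nE\rho(f)$.

*Step 2: discretization.* By Lemma 2 (i), $\mathcal F_K$ contains a non-random $\epsilon k^{-1/\kappa}$-net $\mathcal N$ in $L^2(P)$, with $\log|\mathcal N|\le C\epsilon^{-\kappa}k$. Let $\pi f$ be the net point nearest to $f$. By convexity of $\rho$, (5), (1) and the Cauchy-Schwarz inequality,
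$$n|E\rho(f)-E\rho(\pi f)|\le C\epsilon\sqrt K\,n\delta.$$
Let $k'=\epsilon^{-\kappa}k$, with associated $\tau'$ and $\delta'=\epsilon^{\beta\kappa}\delta$. For large $n$ we have $\delta'\ge r_n$. The function $h=(f-\pi f)/2$ belongs to $\mathcal F$, and $nE\omega_{\tau'}(h)\le n\delta'$ by (1). Therefore $|\mathbb Sh|\le n\delta'\{U(\delta')+1\}$. After division by $n\delta$, restricting to $\mathcal N$ has expected cost at most $C(\epsilon\sqrt K+\epsilon^{\beta\kappa})$.

*Step 3: truncation.* Let $\tilde f$ be $f$ clipped at level $\tau/\Lambda^3$. Then $|f-\tilde f|\le\Lambda^3\omega_\tau(f)$. As in Step 1, Lemma 3 (i) gives $\sup_{\mathcal F_K}|\mathbb S(f-\tilde f)|=o_p(n\delta)$. Define the i.i.d. centered vectors $Y_i=(\tilde f(X_i)-E\tilde f)_{f\in\mathcal N}$. Their coordinates satisfy
$$|Y_{i,f}|\le2\tau/\Lambda^3,\qquad nE[Y_{i,f}^2]\le n\tau E\omega_\tau(f)\le Kk\tau^2.\tag{10}$$
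Introduce the smooth maximum
$$G(y)=\frac1{\Lambda k}\log\sum_{f\in\mathcal N}\exp\Big\{\frac\Lambda\tau\big(y_f-nE\rho(f)\big)\Big\}.$$
It differs from $(n\delta)^{-1}\max_f\{y_f-nE\rho(f)\}$ by at most $C\epsilon^{-\kappa}/\Lambda$. Combining the three steps,
$$\limsup_n\sup_PE\min\Big\{\Big|T_n-G\Big(\sum Y_i\Big)\Big|,1\Big\}\le C\Big(\frac1K+\epsilon\sqrt K+\epsilon^{\beta\kappa}+\frac{\epsilon^{-\kappa}}\Lambda\Big).\tag{11}$$
The same bound holds for $T_n^*-G(\sum e_iY_i)$.

*Step 4: comparison.* We use Lindeberg's method for smooth maxima (Chatterjee, 2005), with two bootstrap replicates as in Bücher and Kojadinovic (2019). Let $\tilde e_i$ and $\tilde Y_i$ be independent copies of $e_i$ and $Y_i$. The vectors $(e_iY_i,\tilde e_iY_i)$ and $(Y_i,\tilde Y_i)$ are centered and have the same covariance matrix.

Let $\psi_1,\psi_2$ and their first three derivatives be bounded by one. Let $p_f(y)$ be the probability weights proportional to the exponentials in $G(y)$. The $j$-th derivative of $G$ in a direction $v$ is $(\Lambda k)^{-1}(\Lambda/\tau)^j$ times the $j$-th cumulant of $v_f$ under $p(y)$. Since $\Lambda k\ge1$, the third derivative of $\psi_1(G(y))\psi_2(G(\tilde y))$ in the direction $(v,\tilde v)$ is bounded by
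$$\frac{C\Lambda^2}{k\tau^3}\sum_f\{p_f(y)|v_f|^3+p_f(\tilde y)|\tilde v_f|^3\}.$$
Exchange the summands one at a time. By the first bound in (10), along each Taylor segment the weights stay within a constant factor of their values at the sum that omits the current summand. Those values are independent of that summand. The first and second order terms cancel, so the total change in expectation is at most
$$\frac{C\Lambda^2}{k\tau^3}\max_fnE|Y_{1,f}|^3\le\frac{CK}\Lambda.$$
Let $E^*$ denote expectation given the data. Taking $\psi_1=\psi$, first with $\psi_2=1$ and then with $\psi_2=\psi$, yields
$$E\Big\{E^*\psi\Big(G\Big(\sum e_iY_i\Big)\Big)-E\psi\Big(G\Big(\sum Y_i\Big)\Big)\Big\}^2\le CK/\Lambda.$$

Combine this with (11), and let $n\to\infty$, $\Lambda\to\infty$, $\epsilon\to0$ and $K\to\infty$, in that order. We obtain $E^*\psi(T_n^*)-E\psi(T_n)=o_p(1)$. Both statistics are $O_p(1)$, so finitely many smoothed indicator functions control the Lévy distance to any given accuracy. This proves (i).

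*Proof of (ii).* Fix $0<\zeta<\min\{\eta,1-\alpha\}$. When the Lévy distance is below $\zeta$, the number $\hat c_n+\eta$ is at least the non-random $(1-\alpha-\zeta)$-quantile of $T_n$. The coverage is therefore at least $1-\alpha-\zeta-o(1)$, uniformly in $P$. Let $\zeta\to0$.

*Proof of (iii).* Since $T_n^*=O_p(1)$, we have $\hat c_n=O_p(1)$. The claim follows from (7) and (9). ∎

### A.5. Proof of Theorem 3

*Proof of (i).* As $\delta$ runs over $\mathcal D_n$, both $r_n/\delta$ and $k(\delta)^{-\epsilon_0}$ are geometric sequences bounded by one. Summing (7) gives $E\max_{\delta\in\mathcal D_n}U(\delta)\le C$. The coverage bound follows from (8) and Markov's inequality.

Given $\sigma$, let $\delta$ be the smallest element of $\mathcal D_n$ that is at least $n^{-1/2}\sigma^{3/(d+2)}$. Then $\delta\le2b_n(\sigma)$, and (9) yields
$$R_{P,\sigma}(\mathcal C_n(t))\le2b_n(\sigma)\Big\{t+1+\max_{\delta\in\mathcal D_n}U(\delta)\Big\}.$$

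*Proof of (ii).* We give three lower bounds, each holding under some law with probability at least $1-\alpha-\epsilon-o(1)$. Constants may now depend on $\epsilon$.

The first is in the spirit of Bahadur and Savage (1956). Let $P_0$ be concentrated at $\{0\}$, and let $P_1$ be the law of the random ball in the proof of Theorem 1 (ii), with $q=\epsilon/n$. The two laws of the sample are within $\epsilon$ in total variation. So under $P_0$ the region contains the mean of $P_1$ with the stated probability. Every contrast has variance zero under $P_0$, whence $R_{P_0,0}(\mathcal C_n)\ge cn^{-1+1/\xi}$.

For the other two, arrange $N=2J$ segments from Lemma 4 in pairs, where $J\ge12/\epsilon$. For $\zeta\in\{-1,1\}^J$, let $P_\zeta$ give masses $(1\pm\vartheta\zeta_j)/N$ to the members of the $j$-th pair, with
$$\vartheta=\min\{1,\sqrt{\epsilon J/(16n)}\}.$$
Draw $\zeta$ uniformly, then the sample from $P_\zeta$, and then $\zeta'$ from the posterior law of $\zeta$. The pair consisting of $\zeta'$ and the sample has the same law as that consisting of $\zeta$ and the sample. Hence $\mathcal C_n$ contains the mean of $P_{\zeta'}$ with probability at least $1-\alpha-o(1)$.

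The chi-squared divergence of $P_\zeta$ from the uniform law is $\vartheta^2$. So the mutual information of $\zeta$ and $\zeta'$ is at most $n\vartheta^2\le\epsilon J/16$. Two independent uniform sign vectors differ in at most $J/4$ places with probability at most $e^{-J/8}$. By Fano's inequality, $\zeta$ and $\zeta'$ do so with probability at most
$$\frac{\epsilon J/16+\log2}{J/8}\le\epsilon.$$

By Lemma 4, some contrast takes the value $c_0N^{-1/\kappa}$ on the member of each pair that is lighter under $P_\zeta$, and zero on the other member. Its variance under $P_\zeta$ is at most $(1-\vartheta)N^{-2/\kappa}$. If $\zeta$ and $\zeta'$ differ in more than $J/4$ places, its means under the two laws differ by at least $c_0\vartheta N^{-1/\kappa}/4$. Averaging over $\zeta$, there is a fixed $\zeta$ for which, with the stated probability,
$$R_{P_\zeta,\sigma}(\mathcal C_n)\ge c\,\vartheta N^{-1/\kappa}\qquad\text{whenever }\sigma\ge\sqrt{1-\vartheta}\,N^{-1/\kappa}.$$

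Taking $J=\lceil16n/\epsilon\rceil$ makes $\vartheta=1$. This gives the second bound, $cn^{-1/\kappa}=cn^{-(d+2)/(2d-2)}$, for every $\sigma\ge0$.

If $\sigma_n\ge n^{-1/\kappa}$, take $J=\lceil\max\{\sigma_n^{-\kappa},12/\epsilon\}\rceil$. Then $\vartheta\ge c\sqrt{J/n}$, which gives the third bound, $cn^{-1/2}\sigma_n^{3/(d+2)}$. For smaller $\sigma_n$ this quantity is dominated by the second bound. For each $n$, the largest of the applicable bounds is at least $cb_n(\sigma_n)$. ∎

### A.6. Proof of Proposition 1

Lemma 1 holds for pairs once the coordinates of $z$ are appended to $\Delta_0$. Lemmas 2 and 3 and Sections A.2 and A.4 use the support function only through Lemma 1, positive homogeneity and the bound $|s(A,\cdot)|\le\|A\|_H$. Theorem 2 and (9) therefore hold for pairs, with constants depending also on $q$.

Under the null, the infimum over $\nu$ is at most its value at $E[z]$, which proves (i). For (ii), acceptance yields some $\nu$ at which the statistic is at most $\hat c_n+2\eta$. By (9) with $\sigma=1$, both $\|\nu-E[z]\|$ and $d_H(\Theta_0(\nu),\mathbb E[X])$ are then bounded by a variable of order $O_p(n^{-1/2})$. By the Lipschitz condition, so is $d_H(\Theta_0(E[z]),\mathbb E[X])$. Acceptance thus has vanishing probability along the stated sequences. ∎
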